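# Deterministic Local Rules Avoid Domination Only by Minimizing Weighted Counterfactual Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) stops playing strictly dominated strategies, which is a standard justification for using it in games with more than two players. We prove a converse. Replace regret matching by any deterministic rule that maps the past counterfactual values at an information set to a distribution over actions. The current strategy then abandons strictly dominated strategies, in every game and against all opponents, if and only if two conditions hold for one weighting of past iterations common to all games: counterfactual regret vanishes, and the actions played have asymptotically nonnegative regret on average. Every such rule therefore solves two-player zero-sum games under its own weighting. Every such rule also has linear swap regret on some sequence. A quantitative form of the equivalence holds even in self-play, for guarantees that do not depend on the number or size of the other players. Among guarantees of this kind, CFR's rate of $T^{-1/2}$ is optimal.

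## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) places a small learner at each information set of an extensive-form game and feeds it counterfactual values. In two-player zero-sum games, the average profile approaches equilibrium. With more players it need not, although CFR has produced strong poker agents there (Abou Risk and Szafron 2010; Brown and Sandholm 2019b). Gibson (n.d.; 2013) proposed an explanation: under suitable conditions, CFR stops playing strictly dominated actions and strategies. He asked how much this says about performance, and drew attention to the current strategy, for which his guarantees are strongest.

The earlier results that we know of give sufficient conditions. Gibson (2013) and Viossat and Zapechelnyuk (2013) use two properties of regret matching: its regret is small, and it does not play actions with negative regret. Nisan and Zerah (2026) treat a broad class of normal-form learners, including mean-based learners and internal regret minimizers. In the normal form, regret minimization is far from necessary. A best response to the previous iteration is never strictly dominated, yet it can have linear regret. Avoiding domination thus appears to be a weak by-product of regret minimization.

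We show that in extensive-form games, Gibson's two properties are also necessary, up to a weighting of the iterations and a vanishing error. We allow any deterministic learner at the information sets, and assume nothing about its regret, continuity, symmetry or memory. If its current strategy avoids domination in all games, then it must have both properties. So, among algorithms built like CFR, avoiding domination already implies weighted forms of CFR's equilibrium guarantees.

The proof borrows the Dutch book argument of de Finetti (1937), and the observation that separately made decisions can combine into a dominated choice (Rabin and Weizsäcker 2009). A direct Dutch book would need more information sets as the number of iterations grows. A theorem of Kalton and Roberts (1983) lets us use only four. A game with two successive decisions then forces regret minimization.

## 2 Background

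Games are finite and have perfect recall. Under a profile $\sigma$, the **counterfactual value** of action $a$ at an information set $I$ of player $i$ is

$$v(I,a)=\sum_{h\in I}\pi^\sigma_{-i}(h)\sum_{z}\pi^\sigma(ha,z)\,u_i(z).$$

Here $\pi_{-i}^\sigma(h)$ is the contribution of chance and the opponents to the probability of $h$, and $\pi^\sigma(ha,z)$ is the probability of the terminal history $z$ after $a$ is taken at $h$. If player $i$'s payoffs lie in $[-B,B]$, so do these values.

A **local rule** $L$ maps every finite sequence $v^1,\dots,v^T\in\mathbb R^m$, for every $m$, to a distribution $x^{T+1}$ over $m$ actions. A player **follows** $L$ by applying it at each information set to the counterfactual values seen there. This is the usual way to build variants of CFR (Farina, Kroer, and Sandholm 2019). CFR itself uses **regret matching** (Hart and Mas-Colell 2000). It plays in proportion to the positive parts of the accumulated regrets $\sum_s(v^s(a)-\langle x^s,v^s\rangle)$, and uniformly if none is positive.

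A **run** is a game with a sequence of profiles $\sigma^1,\sigma^2,\dots$ in which player $i$ follows $L$. We consider two settings. Against **arbitrary opponents**, the other players' strategies are unrestricted. In **self-play**, all players follow $L$ and update simultaneously.

The **domination margin** of a strategy is

$$\operatorname{dom}(\sigma_i)=\max_{\sigma_i'}\min_{\sigma_{-i}}\big[u_i(\sigma_i',\sigma_{-i})-u_i(\sigma_i,\sigma_{-i})\big]\ge0.$$

The strategy is **strictly dominated** when its margin is positive. Removing strictly dominated pure strategies round after round removes the **iteratively strictly dominated** ones. A behavioral strategy gives the pure strategy $s_i$ probability $\prod_I\sigma_i(I,s_i(I))$.

We use the following result; see also Feige, Feldman, and Talgam-Cohen (2017).

**Kalton–Roberts Theorem (1983).** *Let $F$ be a real function on the subsets of a finite set, with $F(\emptyset)=0$ and $|F(S\cup S')-F(S)-F(S')|\le\gamma$ for all disjoint $S,S'$. Then some additive function $\mu$ satisfies $|F(S)-\mu(S)|\le45\gamma$ for all $S$.*

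## 3 Theoretical Analysis

We first combine Gibson's two properties into one number. All proofs are in the Appendix.

**Definition 1** *Let $w$ be a probability vector on $\{1,\dots,T\}$, and let $L$ play $x^1,x^2,\dots$ on the value sequence $v$. The **weighted regret** of action $a$ and the **regret defect** of $L$ are*

$$R_w(a)=\sum_{s=1}^Tw_s\big(v^s(a)-\langle x^s,v^s\rangle\big),\qquad D_w(v)=\max\Big\{\max_aR_w(a),\ -\langle x^{T+1},R_w\rangle\Big\}.$$

The defect is small when no action has much regret, and the next strategy does not play actions whose regret is, on average, far below zero. Write $b=\sum_sw_sv^s$. Since $\max_aR_w(a)\ge\langle x^{T+1},R_w\rangle$, the defect is nonnegative and

$$\Big|\max_ab(a)-\sum_sw_s\langle x^s,v^s\rangle\Big|\le D_w(v),\qquad \max_ab(a)-\langle x^{T+1},b\rangle\le2D_w(v).\tag{1}$$

For example, suppose regret matching multiplies the regrets of iteration $s$ by $\lambda_s>0$, and let $w_s\propto\lambda_s$. For values in $[-B,B]$, the standard analysis gives $\max_aR_w(a)\le2B\sqrt m\,\|w\|_2$. The regret vector is always zero or has a positive entry, so $\langle x^{T+1},R_w\rangle\ge0$. Hence

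$$D_w(v)\le2B\sqrt m\,\|w\|_2.\tag{2}$$

CFR has $\lambda_s=1$, and Linear CFR (Brown and Sandholm 2019a) has $\lambda_s=s$.

Our main result says that a vanishing defect is the only way to avoid domination:

**Theorem 1** *For a local rule $L$, the following are equivalent.*

*(i) In every run against arbitrary opponents, the probability that $\sigma_i^T$ gives to strictly dominated pure strategies tends to $0$.*

*(ii) There are probability vectors $w^T$ on $\{1,\dots,T\}$, depending only on $L$, such that $D_{w^T}(v)\to0$ for every bounded value sequence $v$ with any number of actions.*

Theorem 1 assumes no rate of convergence. To compare rates, fix one of the two settings and define two worst cases.

- $\varepsilon_T(n,B)$ is the supremum of $\operatorname{dom}(\sigma_i^{T+1})$ over runs in which player $i$ has at most $n$ actions in total and payoffs in $[-B,B]$. The number and size of the other players are unrestricted.
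- $\delta_T(m,B;w)$ is the supremum of $D_w(v)$ over the value sequences that occur in runs and have at most $m$ actions and entries in $[-B,B]$.

These quantities control each other at every iteration:

**Theorem 2** *There is an absolute constant $C$ such that the following hold, in either setting, for every local rule and every $T\ge1$.*

*(a) Every $w$ satisfies $\varepsilon_T(n,B)\le2n\,\delta_T(n,B;w)$.*

*(b) Some $w^T$ satisfies $\delta_T(m,B;w^T)\le CB\,\varepsilon_T(m+6,9B)$ for all $m\ge2$ and $B\ge1$.*

*(c) Every $w$ satisfies $\|w\|_2\le4\,\delta_T(2,1;w)$.*

The weights are not arbitrary. Those used at time $T$, when restricted to an earlier period, must on average agree with those that were used then:

**Theorem 3** *Suppose that $\varepsilon_T(n,B)\to0$ against arbitrary opponents for all $n$ and $B$, and let $w^T$ be as in Theorem 2(b). Then, with $w^0=0$ and $0/0=0$,*

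$$\sup_{y\in[-1,1]^T}\ \sum_{s=1}^Tw^T_s\left|\sum_{r<s}w^{s-1}_ry_r-\frac{\sum_{r<s}w^T_ry_r}{\sum_{r<s}w^T_r}\right|\to0.$$

For positive weights, exact agreement would mean that the ratio of two past weights never changes, as in the example above. Some averaging is needed in the statement, since a rule may run separate copies of CFR on odd and even iterations.

It follows that avoiding domination brings the other guarantees of CFR with it:

**Corollary 1** *Suppose that $L$ satisfies Theorem 1(i), or that $\varepsilon_T(n,B)\to0$ in self-play for all $n$ and $B$. Let $w^T$ be the corresponding weights. Then, in self-play in any game:*

*(a) the $w^T$-mixture of $\sigma^1,\dots,\sigma^T$ approaches the set of coarse correlated equilibria;*

*(b) if the game is two-player zero-sum, the exploitability of the $w^T$-weighted average profile tends to $0$;*

*(c) the probability that $\sigma^T$ gives to iteratively strictly dominated pure strategies tends to $0$.*

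By (2) and Theorem 2(a), CFR has $\varepsilon_T(n,B)=O(Bn^{3/2}/\sqrt T)$. The dependence on $T$ cannot be improved:

**Corollary 2** *There is an absolute constant $c>0$ such that every local rule has $\varepsilon_T(8,9)\ge c/\sqrt T$ for all $T$, even in self-play.*

Finally, CFR is sometimes strengthened by using internal regret minimizers as its local learners (Morrill et al. 2021). Recall that swap regret is the largest total gain from replacing each action $a$ by some action $\phi(a)$. Vanishing average swap regret is incompatible with Theorem 1(i):

**Corollary 3** *If $L$ satisfies Theorem 1(i), then on some sequence of values in $[-2,2]^3$ its unweighted swap regret after $T$ iterations is at least $T/16-O(1)$.*

Mean-based learners were already known to have linear swap regret (see Deng, Schneider, and Sivan 2019). Corollary 3 covers every local rule that avoids domination.

## 4 Discussion

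Gibson asked whether avoiding domination is connected to performance. For local rules and worst-case guarantees, the connection is tight. Theorem 2 converts a bound on domination into a bound on weighted counterfactual regret with the same dependence on $T$, and back again.

The theorem also gives a quick way to examine a proposed learner. Consider regret matching$^+$ (Tammelin 2014), which replaces negative accumulated regrets by zero. After $T-1\ge1$ rounds of values $(1,0)$ and one round of $(0,1)$, it gives the second action probability $2/3$. For any $w$, inequality (1) gives $\frac23(1-2w_T)\le2\delta_T(2,1;w)$, and Theorem 2(c) gives $w_T\le4\delta_T(2,1;w)$. Thus $\delta_T(2,1;w)\ge1/11$. By Theorem 2(b), its worst-case margin against arbitrary opponents stays bounded away from zero.

Our results concern deterministic rules that receive exact counterfactual values. They do not promise good play against particular opponents in a particular multiplayer game, and the self-play converse uses games with many players. We also assume that the *current* strategy avoids domination. Whether game-independent weights exist when domination is avoided only on average over the iterations remains open.

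## References

Abou Risk, N., and Szafron, D. 2010. Using counterfactual regret minimization to create competitive multiplayer poker agents. In *AAMAS*, 159–166.

Brown, N., and Sandholm, T. 2019a. Solving imperfect-information games via discounted regret minimization. In *AAAI*.

Brown, N., and Sandholm, T. 2019b. Superhuman AI for multiplayer poker. *Science* 365:885–890.

de Finetti, B. 1937. La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré* 7:1–68.

Deng, Y.; Schneider, J.; and Sivan, B. 2019. Strategizing against no-regret learners. In *NeurIPS*.

Farina, G.; Kroer, C.; and Sandholm, T. 2019. Online convex optimization for sequential decision processes and extensive-form games. In *AAAI*.

Feige, U.; Feldman, M.; and Talgam-Cohen, I. 2017. Approximate modularity revisited. In *STOC*.

Gibson, R. n.d. Counterfactual regret minimization and domination in extensive-form games. University of Alberta.

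Gibson, R. 2013. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.

Hart, S., and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68:1127–1150.

Kalton, N. J., and Roberts, J. W. 1983. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS* 278:803–816.

Morrill, D.; D'Orazio, R.; Sarfati, R.; Lanctot, M.; Wright, J. R.; Greenwald, A.; and Bowling, M. 2021. Hindsight and sequential rationality of correlated play. In *AAAI*.

Nisan, N., and Zerah, E. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

Rabin, M., and Weizsäcker, G. 2009. Narrow bracketing and dominated choices. *American Economic Review* 99:1508–1543.

Shapley, L. S. 1964. Some topics in two-person games. In *Advances in Game Theory*, 1–28.

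Tammelin, O. 2014. Solving large imperfect information games using CFR+. arXiv:1407.5042.

Viossat, Y., and Zapechelnyuk, A. 2013. No-regret dynamics and fictitious play. *Journal of Economic Theory* 148:825–842.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *NIPS 20*.

## Appendix: Proofs

We prove Theorem 2 first, since Theorem 1 reuses its steps. We write $w\cdot y=\sum_sw_sy^s$ and $w(S)=\sum_{s\in S}w_s$. Constants in $O(\cdot)$ are absolute.

### A.1 Proof of Theorem 2(a)

This direction follows the arguments of Gibson (2013) and Viossat and Zapechelnyuk (2013). Let $\pi_i^{\sigma'}(I)\in[0,1]$ be the product of player $i$'s own action probabilities on the way to $I$. The standard decomposition of regret, obtained by telescoping along the player's decisions, gives for every $\sigma_i'$

$$\sum_sw_s\big[u_i(\sigma_i',\sigma_{-i}^s)-u_i(\sigma^s)\big]=\sum_I\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)R_w(I,a).\tag{3}$$

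Let $D$ be the sum of the defects at player $i$'s information sets. The right side is at most $D$ for every $\sigma_i'$, and at least $-D$ for $\sigma_i'=\sigma_i^{T+1}$. So $\sigma_i^{T+1}$ is a $2D$-best response to the $w$-mixture of the profiles $\sigma_{-i}^s$. Therefore $\operatorname{dom}(\sigma_i^{T+1})\le2D\le2n\,\delta_T(n,B;w)$. ∎

### A.2 Tests

We need to present $L$ with value sequences of our choice. In self-play, call iterations $s$ and $t$ *equivalent* if, in every game, $\sigma^s$ and $\sigma^t$ induce the same distribution on terminal histories. Against arbitrary opponents, each iteration is equivalent only to itself. A sequence is *admissible* if it is constant on equivalence classes.

A *test* is a one-player game, possibly with chance moves, in which each leaf carries an admissible sequence of $T$ payoffs. We run $L$ in the test, using the $s$-th payoffs at iteration $s$. Let $U^s$ denote expected utility under those payoffs.

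**Lemma 1** *The value sequences of a test occur in some run. If the test has at most $n$ actions and payoffs in $(-B,B)$, then every strategy $\sigma'$ satisfies*

$$\min_{s\le T}\big[U^s(\sigma')-U^s(\sigma^{T+1})\big]\le\varepsilon_T(n,B).\tag{4}$$

*Moreover, the player's strategies and values are admissible in every run.*

**Proof.** Against arbitrary opponents, add an opponent who secretly chooses which of the $T$ payoff vectors applies, and who chooses the $s$-th at iteration $s$. All claims follow.

In self-play we build a clock. For each pair of inequivalent iterations up to $T$, choose a game whose outcome distributions distinguish them. Play $N$ copies of each chosen game in sequence, with disjoint sets of players who observe, and are paid for, only their own copy. Counterfactual values are unchanged, so each copy evolves as it would alone.

By the law of large numbers, some function of the outcomes, which we call the *reading*, identifies the class of the current iteration with probability tending to $1$ as $N\to\infty$. Let $P(K,K')$ be the probability of reading $K'$ at an iteration in class $K$. Then $P$ tends to the identity matrix.

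Append the test, played by a new player who observes nothing of the clock. Regard the sequence at a leaf as a vector $\ell$ indexed by classes, and pay $(P^{-1}\ell)(K')$ when the reading is $K'$. The expected payoff at an iteration in class $K$ is exactly $\ell(K)$, so the player sees exactly the values of the test. Since $P^{-1}\ell\to\ell$, the payoffs eventually lie in $[-B,B]$. Against any opposing profile, the gain from switching to $\sigma'$ is at least the left side of (4) minus $o(1)$. Letting $N\to\infty$ proves (4).

For the last claim, we show by induction on $t$ that $\sigma^s=\sigma^t$ in every game whenever $s<t$ are equivalent. By the inductive hypothesis, the first $t-1$ value vectors at any information set $I$ are admissible. Realize them as above in a test with a single decision. Its player uses $\sigma^s(I)$ and $\sigma^t(I)$ at iterations $s$ and $t$. These are marginals of the outcome distributions, so they are equal. Values are functions of the profile, so they too are admissible. ∎

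Any $k$ admissible value sequences can be tested *in parallel*. Chance selects one of $k$ information sets uniformly, and payoffs are multiplied by $k$. Each information set sees its own sequence, and $U^s$ is the sum of the $k$ local utilities.

### A.3 Proof of Theorem 2(b) and (c)

Put $\varepsilon_0=\varepsilon_T(8,9)$ and $\varepsilon=\varepsilon_T(m+6,9B)\ge\varepsilon_0$. The weights will depend only on $L$ and $T$. Defects never exceed $2B$, so in proving (b) we may assume that $\varepsilon$ is below a small absolute constant. All sequences below are admissible.

**Step 1: Thresholds.** Call $u\in[-2,2]^T$ *accepted* if, after the values $(u^1,0),\dots,(u^T,0)$, the rule gives the first action probability at least $1/2$. Otherwise call it *rejected*.

Test at most four such sequences in parallel. Move probability $1/2$ away from the first action at each accepted sequence, and toward it at each rejected one. Then (4) gives

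$$\min_s\Big(\sum_{u\text{ rejected}}u^s-\sum_{u\text{ accepted}}u^s\Big)\le2\varepsilon_0.\tag{5}$$

For $u\in[0,1]^T$, define

$$f(u)=\sup\{c\in[-1,2]:u-c\text{ is accepted}\}.$$

Applying (5) to single sequences shows that $u+1$ is accepted and that

$$\min_su^s-2\varepsilon_0\le f(u)\le\max_su^s+2\varepsilon_0.\tag{6}$$

In particular $f(u)<2$. So there are values of $c$ arbitrarily close to $f(u)$ for which $u-c$ is accepted, and others for which it is rejected.

Suppose $\sum_ju_j=\sum_ku_k'$, with at most four sequences in total. Apply (5) to accepted shifts of the $u_j$ and rejected shifts of the $u_k'$, and then reverse the roles. This gives

$$\Big|\sum_jf(u_j)-\sum_kf(u_k')\Big|\le2\varepsilon_0.\tag{7}$$

**Step 2: Weights.** For each nonempty union of classes $S\subseteq\{1,\dots,T\}$, put $F(S)=f(1_S)$, and put $F(\emptyset)=0$. By (7) and the Kalton–Roberts Theorem, $F$ is within $O(\varepsilon_0)$ of an additive $\mu$. By (6), the negative part of $\mu$ has mass $O(\varepsilon_0)$, and its total mass is $1+O(\varepsilon_0)$. Normalize the positive part, and divide the mass of each class among its members. We obtain a probability vector $w$ with $f(1_S)=w(S)+O(\varepsilon_0)$ for all such $S$.

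Let $E=\sup_u|f(u)-w\cdot u|$, which is finite. Every $u\in[0,1]^T$ satisfies $u+u=1_S+u'$, where $S=\{s:u^s\ge1/2\}$ and $u'\in[0,1]^T$. By (7), $2E\le E+O(\varepsilon_0)$. Hence

$$f(u)=w\cdot u+O(\varepsilon_0).\tag{8}$$

**Step 3: The rule nearly best responds to the weighted past.** Let $v$ have at most $m$ actions and entries in $[-B,B]$, and let $x=x^{T+1}$. Fix an action $a$ and put

$$d^s=v^s(a)-\langle x,v^s\rangle,\qquad u^s=\frac12+\frac{d^s}{4B}\in[0,1].$$

Test $v$ in parallel with an accepted sequence $u-c$. At the first information set, mix $x$ with action $a$, giving $a$ weight $1/(8B)$. At the second, move probability $1/2$ to the zero action. For every $s$, the gain is

$$\frac{d^s}{8B}-\frac{u^s-c}{2}=\frac{c-1/2}{2}.$$

Thus (4) gives $f(u)\le1/2+2\varepsilon$. By (8),

$$\sum_sw_s\big(v^s(a)-\langle x,v^s\rangle\big)\le O(B\varepsilon)\quad\text{for every }a.\tag{9}$$

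The test used payoffs of size at most $4B$. The same argument therefore proves (9) for two-action sequences bounded by $2B$.

**Step 4: The rule minimizes regret.** Keep $v$ and $x$, and let

$$G=\sum_sw_s\big(\langle x^s,v^s\rangle-\langle x,v^s\rangle\big)=-\langle x,R_w\rangle.$$

Take $\gamma\in(2\varepsilon,1]$ and $\theta=\pm\gamma$. Consider a test whose root offers *enter* and *exit*. Entering leads to an information set with payoffs $v^s$. Exiting pays $\langle x,v^s\rangle+\theta$. The root then sees the values

$$\big(\langle x^s,v^s\rangle,\ \langle x,v^s\rangle+\theta\big),$$

which are admissible by Lemma 1. At iteration $T+1$, the player enters with some probability $q$ and then plays $x$. Hence $U^s(\sigma^{T+1})=\langle x,v^s\rangle+(1-q)\theta$.

If $\theta=\gamma$, always exiting gains $q\gamma$ for every $s$, so $q<1/2$ by (4). Applying (9) to *enter* at the root gives $(1-q)(G-\gamma)\le O(B\varepsilon)$.

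If $\theta=-\gamma$, always entering and playing $x$ gains $(1-q)\gamma$, so $q>1/2$. Applying (9) to *exit* gives $q(-G-\gamma)\le O(B\varepsilon)$.

Letting $\gamma\downarrow2\varepsilon$, we get $|G|=O(B\varepsilon)$. Finally, $R_w(a)$ is the left side of (9) minus $G$. So $D_w(v)=O(B\varepsilon)$, which proves (b).

**Part (c).** Use the values $(u^s,0)$, where $u$ is an independent uniform sign on each class. By Lemma 1, the strategy is constant on each class. It is chosen before that class's sign is first seen, so the rule's weighted payoff has mean zero. Khintchine's inequality gives

$$\mathbb E\max_aR_w(a)=\tfrac12\,\mathbb E|w\cdot u|\ge\frac1{2\sqrt3}\Big(\sum_{\text{classes }K}w(K)^2\Big)^{1/2}\ge\tfrac14\|w\|_2.\qquad∎$$

### A.4 Proof of Theorem 1

Assume (ii). By A.1, $\operatorname{dom}(\sigma_i^T)\to0$ in every run. If a pure strategy of margin $\Delta>0$ has probability $p$, replacing it by a strategy that dominates it by $\Delta$ shows that $\operatorname{dom}(\sigma_i^T)\ge p\Delta$. This proves (i).

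Now assume (i).

**Margins vanish.** Suppose that $\operatorname{dom}(\sigma_i^T)\ge\gamma>0$ infinitely often in some run. Let chance choose uniformly among $k$ copies of the game and tell only player $i$. Multiply that player's payoffs by $k$, and let the opponents play as before. Each copy has the original counterfactual values, so $L$ plays $\sigma_i^T$ in each.

A pure strategy drawn in the new game consists of $k$ independent draws from $\sigma_i^T$. Its utility is $k$ times that of their empirical mixture. Choose $k$ large, independently of $T$. By Chebyshev's inequality, with probability at least $1/2$ the mixture's utility is within $\gamma/2$ of that of $\sigma_i^T$ against all of the finitely many opposing pure profiles. At infinitely many $T$, the drawn strategy is then strictly dominated, contradicting (i).

**Infinite tests.** Consider a test with bounded infinite payoff sequences. Cover its payoff vectors by the finitely many cells of an $\eta$-grid that contain one. Let an opponent secretly choose a corner of one of these cells, mixing at iteration $s$ so as to produce the $s$-th vector. Margins vanish in this finite game, and $\eta$ is arbitrary. Hence

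$$\limsup_{T\to\infty}\ \sup_{\sigma'}\ \inf_{s\ge1}\big[U^s(\sigma')-U^s(\sigma^{T+1})\big]\le0.\tag{10}$$

We use (10) in place of (4), for finitely many tests at a time.

**Thresholds.** Fix $h=2^{-k}$ with $k\ge2$. For $u\in[0,1]^{\mathbb N}$, let $f_T^k(u)$ be the largest $c\in h\mathbb Z\cap[-1,2]$ such that the first $T$ terms of $u-c$ are accepted, or $-1$ if there is none.

For fixed sequences, Step 1 now involves finitely many tests. So (6) and (7) hold for $f_T^k$ with error $O(h)$ for all sufficiently large $T$, where extrema range over all $s$. In the same way, $|f_T^k(u)-f_T^j(u)|=O(2^{-k}+2^{-j})$ for large $T$. How large $T$ must be depends on the sequences, and we next deal with this dependence.

**Additive approximations.** Write $f_T(S)=f_T^k(1_S)$. The pairs of disjoint subsets of $\mathbb N$ form a compact space. For a suitable absolute $C_1$, it is covered by the closed sets

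$$\big\{(S,S'):|f_T(S)+f_T(S')-f_T(S\cup S')|\le C_1h\ \text{ for all }T\ge n\big\},\qquad n\ge1.$$

By Baire's theorem, one of them has an interior point. So there are $n$ and disjoint $Q,Q'\subseteq[1,n]$ such that the inequality holds for $(Q\cup S,Q'\cup S')$, for all $T\ge n$ and all disjoint $S,S'\subseteq(n,\infty)$.

Apply this to $(S,S')$, $(S,\emptyset)$, $(\emptyset,S')$ and $(\emptyset,\emptyset)$. It follows that

$$g_T(S)=f_T(Q\cup Q'\cup S)-f_T(Q\cup Q')$$

is additive up to $4C_1h$ on the subsets of $(n,T]$. For large $T$, the function $f_T$ is also additive up to $O(h)$ on the finitely many subsets of $[1,n]$.

Apply the Kalton–Roberts Theorem to both functions and add the results. This gives vectors $\mu_T\in\mathbb R^T$, bounded in $\ell_1$. For each fixed $S$ and large $T$, (7) gives $f_T(S)=f_T(S\cap[1,n])+g_T(S\setminus[1,n])+O(h)$. Therefore

$$\limsup_T|f_T(S)-\mu_T(S)|=O(h)\quad\text{for every }S\subseteq\mathbb N.\tag{11}$$

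**Weights.** We use a classical gliding-hump fact: every bounded sequence $\nu_T$ in $\ell_1$ satisfies

$$\limsup_T\|\nu_T\|_1=\sup_{\xi\in\{\pm1\}^{\mathbb N}}\limsup_T\ \nu_T\cdot\xi.\tag{12}$$

To see this, pass to a subsequence that attains the left side and converges coordinatewise to some $\nu$. Thin it until the differences $\nu_T-\nu$ are supported, up to $o(1)$ in norm, on disjoint finite blocks. Let $\xi$ match the signs of $\nu$ on a long initial segment, and those of $\nu_T-\nu$ on the later blocks.

By (6), (11) and (12), for large $T$ we have $\|\mu_T\|_1\le1+O(h)$ and $\mu_T(\mathbb N)=1+O(h)$. Thus $\mu_T$ is within $O(h)$ in $\ell_1$ of a probability vector $w^{k,T}$. Applying (12) to differences gives

$$\limsup_T\|w^{k,T}-w^{j,T}\|_1=O(2^{-k}+2^{-j}).$$

Let $w^T=w^{k(T),T}$, where $k(T)\to\infty$ slowly enough that $\|w^T-w^{j,T}\|_1=O(2^{-j})$ for all $j\le k(T)$ once $T$ is large. Then (11) holds with $w^T$ in place of $\mu_T$, for every $k$. The halving argument of Step 2, applied to $E=\sup_u\limsup_T|f_T^k(u)-w^T\cdot u|$, gives $E=O(2^{-k})$.

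**The defect vanishes.** Fix a sequence $v$ bounded by $B\ge1$, and a finite set $X$ of action distributions that is $h$-dense in $\ell_1$. In Steps 3 and 4, build the test for time $T$ from a point $x\in X$ within $h$ of $x^{T+1}$. Only finitely many tests arise, so (10) applies.

In Step 3, this changes the gain by at most $h/8$. The left side of (9) therefore has upper limit at most $O(Bh)$. Since $h$ is arbitrary, that upper limit is at most zero, for every bounded sequence.

In Step 4, the gains change by at most $Bh$. With $\gamma=3Bh$, the bounds on $q$ hold for large $T$, and so $\limsup_T|G|=O(Bh)$. Letting $h\to0$ gives $D_{w^T}(v)\to0$. ∎

### A.5 Proof of Theorem 3

Write $w=w^T$ and $b_r(y)=w^{r-1}\cdot y$. By Theorem 2(b) and (c), all the worst-case defects tend to zero, and so does $\max_sw_s$.

Fix $s\le T$. Take the actions to be the points $a$ of a grid of mesh $\tau$ in $[-1,1]$. Give them values $2ay_r-a^2$ for $r\le s$, and $0$ afterwards. For $r\le s$, the second part of (1) shows that the action played at iteration $r$ has mean squared distance at most $\tau^2+o(1)$ from $b_r(y)$ as $r\to\infty$. Any fixed initial segment has vanishing weight. Apply the first part of (1) at time $T$, and let $\tau$ be arbitrarily small. Uniformly in $s$ and $y$, we obtain

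$$\sum_{r\le s}w_r\big(2b_r(y)y_r-b_r(y)^2\big)=\frac{(\sum_{r\le s}w_ry_r)^2}{\sum_{r\le s}w_r}+o(1).\tag{13}$$

Fix $N$, and split $\{1,\dots,T\}$ into $N$ consecutive blocks of weight $1/N+o(1)$. Let $J$ be the $j$-th block and $s$ its last element, and put $M=\sum_{r\le s}w_r=j/N+o(1)$. Since $0\le b_r(1_J)\le1$, applying (13) to $1_J$ gives

$$\sum_{r\in J}w_rb_r(1_J)\le\frac1{jN}+o(1).\tag{14}$$

Let $y$ be supported before $J$ and $z$ on $J$, both with entries in $[-1,1]$. Subtracting (13) for $y-z$ from (13) for $y+z$ gives

$$\sum_{r\in J}w_rz_r\Big(b_r(y)-\frac{w\cdot y}{M}\Big)=\sum_{r\in J}w_rb_r(y)b_r(z)+o(1).$$

The right side is bounded by (14). Choosing $z_r$ to be the sign of the bracket yields

$$\sum_{r\in J}w_r\Big|b_r(y)-\frac{w\cdot y}{M}\Big|\le\frac1{jN}+o(1).$$

For general $y$, the entries in $J$ change $b_r(y)$ by at most $b_r(1_J)$, which (14) controls. Also, for $r\in J$, the $w$-average of $y$ before $r$ differs from $M^{-1}\sum_{t<\min J}w_ty_t$ by $O(1/j)$. So block $j$ contributes $O(1/(jN))+o(1)$ to the sum in the theorem. The total is $O((\log N)/N)+o(1)$, and $N$ is arbitrary. ∎

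### A.6 Proofs of the Corollaries

**Corollary 1.** Under either hypothesis, all defects vanish in self-play. By (3), each player's weighted regret is at most $o(1)$. This is (a), and adding the two players' inequalities gives (b).

For (c), note that $w_s^T\to0$ for each fixed $s$. Under the second hypothesis, this follows from Theorem 2(c). Under the first, use two actions with zero values, except that at iteration $s$ the less likely action has value $1$. That action has weighted regret at least $w_s^T/2$.

Now induct on the rounds of elimination. Suppose the strategies removed in the first $k$ rounds have vanishing probability. They then have vanishing probability in the $w^T$-mixture of past profiles. Against this mixture, a strategy removed in round $k+1$ is eventually suboptimal by a fixed positive amount. By A.1, $\sigma_i^{T+1}$ is an $o(1)$-best response to the mixture, so it gives that strategy vanishing probability. ∎

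**Corollary 2.** By Theorem 2(b) and (c), $T^{-1/2}\le\|w^T\|_2\le4C\,\varepsilon_T(8,9)$. ∎

**Corollary 3.** Fix a small $\eta>0$. Apply Baire's theorem to sequences in $[-2,2]^3$, giving each term the discrete topology. By Theorem 1(ii), there are a finite prefix and a later time $T_0$ such that every continuation of the prefix has $D_{w^T}\le\eta$ for all $T\ge T_0$. Since $w_s^T\to0$ for each $s$, we may also assume that the prefix has weight at most $\eta$ for $T\ge T_0$.

Continue the prefix with the values $(1,0,-1)$ up to time $T_0$. Afterwards use a cycle in the style of Shapley (1964), with actions indexed modulo $3$:

$$v^s(a)=2x^s(a)+3x^s(a-1)-\tfrac53.$$

Put $A_s=\|x^s\|_2^2-1/3$. Direct calculation shows that $\langle x^s,v^s\rangle=A_s/2$, and that the swap $a\mapsto a+1$ gains $3A_s/2$. If some action has probability at most $1/6$, then $A_s\ge1/24$. It therefore suffices to show that such an action exists for every $s>T_0$.

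Suppose this holds for $T_0<s\le T$, where $T\ge T_0$, and let $w=w^T$. Let $J$ be the period of constant values. Consider the alternative continuation that keeps $(1,0,-1)$ forever. After the prefix, every term in the first action's regret is nonnegative. The bound on the defect therefore gives

$$\sum_{s\in J}w_s\big(1-\langle x^s,v^s\rangle\big)\le5\eta.$$

On the actual sequence, each iteration after $T_0$ earns at least $1/48$. Hence $\sum_sw_s\langle x^s,v^s\rangle\ge1/48-O(\eta)$.

Let $b=\sum_sw_sv^s$. By (1), $\max_ab(a)\ge1/48-O(\eta)$. Outside the prefix, each value vector sums to zero, so $\min_ab(a)\le2\eta$. The second part of (1) now shows that $x^{T+1}$ gives a minimizing action probability at most $2\eta/(1/48-O(\eta))$. This is below $1/6$ for small $\eta$, which completes the induction. The swap thus gains at least $1/16$ at every iteration after $T_0$. ∎
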